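\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\m}{\mathfrak m}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\mathbf S}
\newcommand{\one}{\mathbf 1}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\title[The Critical Horizon for Estimating the Invariant Law]{On the Critical Horizon for Estimating the Invariant Law of a Dissipative Diffusion Process from Short Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $N$ independent copies, on a fixed interval $[0,T]$ and from a common starting point, of a diffusion process in $\R^d$ with additive noise. The drift is $\m$-dissipative up to a bounded measurable perturbation. We prove that the minimax rate for estimating averages of bounded functions under the invariant law is $N^{-\min\{1/2,\,1-e^{-2\m T}\}+o(1)}$, in every dimension and with no smoothness condition on the drift. The parametric rate is attainable if and only if $T>\log(2)/(2\m)$, and in that case we construct an asymptotically normal and efficient estimator. For shorter horizons and unperturbed dissipative drifts, the minimax risk is identified up to a power of $\log N$. The upper bounds rest on a non-asymptotic inequality for a universal reweighting estimator, valid for general Markov processes.
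\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec_intro}
Let $X$ be the solution of
\begin{equation}\label{sde}
X_t=\int_0^ta(X_s)ds+W_t,\quad t\in\R_+,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion and $a:\R^d\to\R^d$ is Borel and locally bounded. A starting point $x_0$ and a constant volatility $\sigma>0$ are covered by passing to $(X-x_0)/\sigma$, which does not change the constant $\m$ below. Fix $\m,A>0$ and $K\geqslant0$, and let $\mathcal A(\m,A,K)$ be the set of drift functions with the following property.

\begin{assumption}\label{ass_a}
$|a(0)|\leqslant A$ and, for all $x,y\in\R^d$,
\[
\langle a(x)-a(y),x-y\rangle\leqslant-\m|x-y|^2+K|x-y|.
\]
\end{assumption}
\noindent
Equation (\ref{sde}) then has a unique strong solution, which does not explode (use Veretennikov \cite{Ver} and localization), and a unique invariant probability measure $\pi=\pi_a$ (see Lemma \ref{lem_semigroup}). The term $K|x-y|$ leaves room for any Borel perturbation bounded by $K/2$, hence for discontinuities and multiple wells.

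For $d=1$, $K=0$ and $a\in C^1(\R)$, Assumption \ref{ass_a} is the condition $a'\leqslant-\m$ of Marie \cite{Marie}. That paper turns a Nadaraya--Watson estimator of $a$, computed from copies of $X$, into a strictly decreasing one with the same $\mathbb L^1$-rate $N^{-1/3}$. The condition on $a'$ is there to make the process recurrent, so that the model has a long-time behavior. We ask how well the copies determine this behavior.

\medskip\noindent
{\bf Observation scheme:} The data are $N$ independent copies $X^1,\dots,X^N$ of $X_{|[0,T]}$, where $T>0$ is fixed and $N\to\infty$. The target is $\pi(f)=\int fd\pi$ for a bounded Borel function $f$. No copy is ever observed at equilibrium. The minimax risk is
\[
\mathfrak R_N=\sup_{\|f\|_\infty\leqslant1}\ \inf_{\widehat\vartheta}\ \sup_{a\in\mathcal A(\m,A,K)}\E(|\widehat\vartheta-\pi_a(f)|),
\]
the infimum being over all estimators. Set
\[
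\theta=1-e^{-2\m T}\quad\textrm{and}\quad T_\star=\frac{\log2}{2\m},
\]
so that $\theta>1/2$ exactly when $T>T_\star$. Our main results, Theorems \ref{thm_short} and \ref{thm_long}, give in every dimension
\begin{equation}\label{main}
\mathfrak R_N\asymp N^{-1/2}\ \textrm{ if }T>T_\star,
\qquad
\log(N^\theta\mathfrak R_N)\asymp\sqrt{\log N}\ \textrm{ if }T\leqslant T_\star,
\end{equation}
together with an efficient estimator and confidence intervals in the first case.

\medskip
The copies-based literature is mostly concerned with the coefficients of the equation. For the drift, see Comte and Genon-Catalot \cite{CGC}, Denis et al. \cite{DDM} and Marie and Rosier \cite{MR} when $d=1$, and Huang \cite{Huang} for minimax rates in $\R^d$, which deteriorate with $d$. The invariant law is usually estimated from one long path, where time averages are consistent: see Kutoyants and Yoshida \cite{KY} for $\pi(f)$, and Amorino and Gloter \cite{AG} for the density.

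Recovering $\pi$ from many short paths is a central task in molecular dynamics. The standard method fits a Markov chain on a partition of the state space, and is biased because the data are not at equilibrium inside the cells. Wu and No\'e \cite{WN} and N\"uske et al. \cite{Nuske} remove this bias with multi-time correlations, assuming that the dynamics has finite rank. Aristoff et al. \cite{AJP} and Lorpaiboon et al. \cite{Lorp} reduce discretization errors by Mori--Zwanzig memory terms. Kania et al. \cite{Kania} reweight the paths iteratively and identify the fixed point of their algorithm on a discrete state space. In off-policy evaluation, Liu et al. \cite{Liu} estimate a stationary density ratio from a balance equation, and Kallus and Uehara \cite{KU} obtain efficiency when the product of two nuisance errors is $o(N^{-1/2})$. Under the usual nonparametric rates, this condition requires a smoothness that grows with $d$. We know of no earlier minimax rate for $\pi(f)$ in our scheme, and of no $\sqrt N$-consistent estimator in arbitrary dimension without a smoothness or finite rank condition.

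\medskip\noindent
{\bf Estimators:} Let $\ell=\log N$ and $k=\lceil\ell\rceil$. Choose a lag $\delta>0$ with $T_0:=T-(2k+1)\delta>0$. A \emph{window} is a path indexed by $[0,(2k+1)\delta]$, and $Y_j$ denotes its value at time $j\delta$. For a function $F$ of the window, put
\[
\overline F(X)=\frac1{T_0}\int_0^{T_0}F(X_{t+\cdot})dt
\quad\textrm{and}\quad
\bS_N(F)=\frac1N\sum_{i=1}^N\overline F(X^i).
\]
Choose also a family $\mathcal Q$ of $M\geqslant1$ disjoint Borel sets, called cells, and let $O$ be the complement of their union. Let $\mathcal C$ be the space of $k$-tuples $c=(c_0,\dots,c_{k-1})$ of real functions which are constant on each cell and vanish on $O$. Each $c\in\mathcal C$ defines a signed weight
\[
\omega_c=\sum_{j=0}^{k-1}c_j(Y_j),
\]
which depends on the first half of the window. The second half is used to test whether the weighted data look stationary:
\[
\Delta_N(c)=|\bS_N(\omega_c)-1|+\sum_{j=k}^{2k-1}\sum_{Q\in\mathcal Q}
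\big|\bS_N\big(\omega_c(\one_Q(Y_{j+1})-\one_Q(Y_j))\big)\big|.
\]
With $\widehat\mu_j(Q)=\bS_N(\one_Q(Y_j))$, define
\[
\pen_N(c)=\sum_{j=0}^{k-1}\Big(\sum_{Q\in\mathcal Q}c_j(Q)^2\Big(\widehat\mu_j(Q)+\frac{\ell^3}N\Big)\Big)^{1/2}
\quad\textrm{and}\quad
\lambda=\frac{kM^{3/2}\ell^3}{\sqrt N}.
\]
Our first estimator is
\begin{equation}\label{est}
\widehat\pi(f)=\mathcal T\big(\bS_N(\omega_{\widehat c}f(Y_{2k}))\big)
\quad\textrm{with}\quad
\widehat c\in\underset{c\in\mathcal C}{\rm argmin}\{\Delta_N(c)+\lambda\pen_N(c)\},
\end{equation}
where $\|f\|_\infty\leqslant1$ and $\mathcal T$ is the projection of $\R$ onto $[-2,2]$. The program is convex and coercive, has $kM$ variables, and does not involve $f$. Ties are broken by the smallest Euclidean norm. Our second estimator $\widetilde\pi(f)$, defined in Section \ref{sec_diffusion}, adds a control variate. Neither of them estimates $a$.

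The key point is that a coarse partition suffices. If the transition kernel varies by at most $\eta<1$ on each cell, then $k$ steps of memory bring the discretization error down to $\eta^k$. A polylogarithmic number of cells therefore gives an error of order $1/N$. The expansion behind this fact (Lemma \ref{lem_repr}) is of Mori--Zwanzig type, as in \cite{AJP,Lorp}. What we add is a contraction estimate for it, a converse inequality (Lemma \ref{lem_obs}), and their statistical consequences. The control variate has the doubly robust form of \cite{KU}, and the use of balancing weights of nearly minimal norm to reach efficiency is in the spirit of Hirshberg and Wager \cite{HW}. The exponent $\theta$ is that of Borell's reverse hypercontractivity \cite{Borell}. We obtain it through the coupling proof of Wang's Harnack inequality, due to Arnaudon et al. \cite{ATW}.

\medskip
Section \ref{sec_universal} bounds the risk of (\ref{est}) for a general Markov process. Section \ref{sec_diffusion} states the results for Model (\ref{sde}), and Section \ref{sec_proofs} contains all the proofs.

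\medskip\noindent
{\bf Notations and conventions:}
\begin{itemize}
\item For a signed measure $\rho$, $\|\rho\|=\sup_{|\varphi|\leqslant1}|\rho(\varphi)|$. The norm of $\mathbb L^2(\mu)$ is $\|\cdot\|_\mu$, and $\Lip(v)$ is the Lipschitz constant of $v$.
\item $(P_t)$ is the semigroup of $X$, $P=P_\delta$, and $p_t$ is the law of $X_t$. An absolutely continuous measure on $\R^d$ and its density share the same symbol.
\item $\bS(F)=\E(\overline F(X))$, any dependence of $F$ on the data being frozen. Under the probability measure $\bS$, $(Y_j)$ is a Markov chain with kernel $P$ and marginals
\[
\mu_j=\frac1{T_0}\int_{j\delta}^{T_0+j\delta}p_tdt.
\]
\item $\mathfrak c$ is a numerical constant that may change from line to line. In Model (\ref{sde}), the constants in $\lesssim$, $\gtrsim$, $\asymp$ and the threshold in ``$N$ large'' depend only on $(d,T,\m,A,K)$.
\end{itemize}

\section{A non-asymptotic risk bound for the universal reweighting estimator}\label{sec_universal}
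In this section, $X$ is any right-continuous homogeneous Markov process on a Polish space $E$, with any initial law, and $\pi$ is an invariant probability measure of $X$. We suppose that $\ell\geqslant6$ and that the cells satisfy the following conditions.

\begin{assumption}\label{ass_cells}
For some $\eta\in(0,1/8]$ and $J\in\mathbb N^*$:
\begin{enumerate}
\item $\|P(x,\cdot)-P(y,\cdot)\|\leqslant\eta$ whenever $x$ and $y$ lie in the same cell.
\item $\mu_j(O)\leqslant N^{-2}$ for $j=0,\dots,2k$.
\item $\|P^J(x,\cdot)-\pi\|\leqslant1/N$ for every $x\notin O$.
\end{enumerate}
\end{assumption}
\noindent
The overlap between $\pi$ and the data is measured by
\[
\mathcal R(w)=k\|\pi-w\mu_0\|+\lambda\|w\|_{\mu_0},\quad w\in\mathbb L^2(\mu_0).
\]

\begin{theorem}\label{thm_universal}
If Assumption \ref{ass_cells} holds, then
\[
\sup_{\|f\|_\infty\leqslant1}\E(|\widehat\pi(f)-\pi(f)|)\leqslant\mathfrak cJ\inf_{w\in\mathbb L^2(\mu_0)}\mathcal R(w).
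\]
\end{theorem}
\noindent
For efficiency we also need to control the weight itself, with a leading constant close to one. For $c\in\mathcal C$, let $\pi_c$ be the signed measure $\varphi\mapsto\bS(\omega_c\varphi(Y_{2k}))$.

\begin{proposition}\label{prop_weights}
If Assumption \ref{ass_cells} holds and $\lambda\leqslant1$, then with probability at least $1-1/N$, for all $w\in\mathbb L^2(\mu_0)$,
\[
\|\pi_{\widehat c}-\pi\|\leqslant\mathfrak cJ\mathcal R(w)
\]
and
\[
\bS(\omega_{\widehat c}^2)^{1/2}\leqslant\big(1+\mathfrak c(\ell^{-1}+\sqrt\eta)\big)\|w\|_{\mu_0}+\frac{\mathfrak ck}{\lambda}\|\pi-w\mu_0\|.
\]
\end{proposition}

\begin{remark}
Two features of Theorem \ref{thm_universal} are worth noting.
\begin{enumerate}
\item The bound has no discretization term, although $\eta$ need not tend to zero. If $M$, $J$ and $\|d\pi/d\mu_0\|_{\mu_0}$ are at most powers of $\log N$, then the risk is at most $N^{-1/2}$ times a power of $\log N$.
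\item Reversibility, finite rank and continuity of the paths play no role. The estimator uses neither $\eta$ nor $J$.
\end{enumerate}
\end{remark}

\section{Application to the invariant law in Model (\ref{sde})}\label{sec_diffusion}
From now on, $\delta=T\ell^{-3}$, and $\mathcal Q$ consists of the half-open cubes of the grid $\ell^{-5}\mathbb Z^d$ which meet the ball $\{|x|\leqslant\ell\}$. This choice requires no knowledge of $(\m,A,K)$. We begin with short horizons. For $s>0$, set
\begin{equation}\label{kappa}
\theta_s=1-e^{-2\m s}
\quad\textrm{and}\quad
\kappa_s=2(A+K)e^{-\m s}\sqrt{\theta_s/\m}+K\theta_s\sqrt{2s}.
\end{equation}
Let $\kappa=\kappa_T$, and let $\underline\kappa=2Ae^{-\m T}\sqrt{\theta/\m}$ be its value for $K=0$.

\begin{theorem}\label{thm_short}
Let $T\leqslant T_\star$. For $N$ large, every $a\in\mathcal A(\m,A,K)$ and every Borel function $f$ with $\|f\|_\infty\leqslant1$,
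\[
\E(|\widehat\pi(f)-\pi(f)|)\lesssim(\log N)^{10d+12}N^{-\theta}e^{\kappa\sqrt{\log N}}.
\]
Conversely, for $N$ large,
\[
\mathfrak R_N\gtrsim(\log N)^{-3}N^{-\theta}e^{\underline\kappa\sqrt{\log N}}.
\]
\end{theorem}

\begin{remark}
We record three observations on Theorem \ref{thm_short}.
\begin{enumerate}
\item For $K=0$, the two bounds agree up to a power of $\log N$. For $K>0$, they give (\ref{main}) but do not identify the constant in front of $\sqrt{\log N}$.
\item The lower bound uses the indicator of a half-space and two $C^1$ gradient drifts with bounded derivatives. It thus holds in the model of \cite{Marie}. Its source is the mass that $\pi$ puts on a region which no copy visits.
\item Since $\underline\kappa>0$, $\sqrt N\,\mathfrak R_N\to\infty$ even at $T=T_\star$.
\end{enumerate}
\end{remark}
\noindent
We turn to $T>T_\star$, where all logarithms can be removed. The first $n=\lfloor N/\log N\rfloor$ copies serve as a pilot sample. \emph{In the construction below, $\ell$, $k$, $\delta$, $T_0$, $\mathcal Q$, $\lambda$ and $\widehat c$ are those of the pilot sample}. In particular $\ell=\log n$. Put
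\[
h=e^{-\sqrt\ell}\quad\textrm{and}\quad\tau=e^{-\ell^{1/4}}.
\]
Let $\mathcal Q'$ consist of the half-open cubes of the grid $h\mathbb Z^d$ which meet $\{|x|\leqslant\ell\}$. A cube $Q\in\mathcal Q'$ is \emph{retained} if $\widehat\mu_{2k}(Q)\geqslant e^{\ell^{3/4}}/n$, and $G$ is the union of the retained cubes. For a Lipschitz function $v$, define a function of the window $(y_s)$ by
\[
R(v)=\frac1\delta\Big(\int_{2k\delta}^{(2k+1)\delta}f(y_s)ds+v(Y_{2k+1})-v(Y_{2k})\Big).
\]
Let $(\widehat u,\widehat\beta)$ minimize $\Lip(v)$ among the pairs $(v,\beta)$ with $v(0)=0$, $|\beta|\leqslant1$ and
\begin{equation}\label{constraint}
\big|\bS_n\big(\one_Q(Y_{2k})(R(v)-\beta)\big)\big|\leqslant\tau\widehat\mu_{2k}(Q)\quad\textrm{for every retained }Q.
\end{equation}
If there is no such pair, take $(0,0)$. Otherwise a minimizer exists and can be selected measurably, because for locally uniform convergence the constraints are closed and the sublevel sets of $\Lip$ are compact. The second estimator is
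\[
\widetilde\pi(f)=\mathcal T\Big(\widehat\beta+\frac1{N-n}\sum_{i=n+1}^N\Psi(X^i)\Big)
\quad\textrm{with}\quad
\Psi=\overline{\omega_{\widehat c}\,\one_G(Y_{2k})(R(\widehat u)-\widehat\beta)}.
\]
To describe its limit, let
\[
g=\int_0^Tp_tdt,\quad u=\int_0^\infty(P_tf-\pi(f))dt
\quad\textrm{and}\quad
\psi(X)=\int_0^T\frac\pi g(X_t)\langle\nabla u(X_t),dW_t\rangle.
\]

\begin{theorem}\label{thm_long}
Let $T>T_\star$, $a\in\mathcal A(\m,A,K)$, and let $f$ be Borel with $\|f\|_\infty\leqslant1$.
\begin{enumerate}
\item For $N$ large, $\E(|\widetilde\pi(f)-\pi(f)|)\lesssim N^{-1/2}$, and $\mathfrak R_N\asymp N^{-1/2}$.
\item The variance $V=\int_{\R^d}\pi^2|\nabla u|^2g^{-1}dx$ is finite, and
\[
\sqrt N(\widetilde\pi(f)-\pi(f))=\frac1{\sqrt N}\sum_{i=1}^N\psi(X^i)+o_{\mathbb P}(1)
\xrightarrow[N\to\infty]{\mathcal D}\mathcal N(0,V).
\]
Moreover, $\widehat V=(N-n)^{-1}\sum_{i>n}\Psi(X^i)^2$ converges to $V$ in probability.
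\item In the model $\bigcup_{A,K}\mathcal A(\m,A,K)$, for the tangent set of bounded perturbations of $a$, $\psi$ is the efficient influence function of $\pi_a(f)$. Thus $\widetilde\pi(f)$ is regular and asymptotically efficient.
\end{enumerate}
\end{theorem}

\begin{remark}
We close with the scope of these results.
\begin{enumerate}
\item If $V>0$, then $\widetilde\pi(f)\pm1.96\,(\widehat V/N)^{1/2}$ is an asymptotic $95\%$ confidence interval for $\pi(f)$.
\item The horizon $T_\star$ is one half of the half-life $\log(2)/\m$ of the equation $\dot x=-\m x$. It depends neither on $d$ nor on the noise level. The drift $a(x)=x-|x|^2x$ satisfies Assumption \ref{ass_a} for every $\m$, with a suitable $K$, so Theorem \ref{thm_long} applies to it for every $T>0$.
\item The dimension is absent from the exponents of $N$, but not from the constants or the powers of $\log N$. The tuning is chosen for the proofs, and we make no claim on numerical performance. The value of $\theta$ is established for constant volatility only.
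\end{enumerate}
\end{remark}

\section{Proofs}\label{sec_proofs}

\subsection{Proof of Theorem \ref{thm_universal} and Proposition \ref{prop_weights}}
Let $\Delta(c)$ be defined as $\Delta_N(c)$, with $\bS$ in place of $\bS_N$, and let
\[
\pen(c)=\sum_{j<k}\|c_j\|_{\mu_j}\geqslant\bS(\omega_c^2)^{1/2}
\quad\textrm{and}\quad
\nu_c=\sum_{j<k}(c_j\mu_j)P^{k-j}.
\]
By the Markov property, $\bS(\omega_c\varphi(Y_{k+i}))=\nu_cP^i(\varphi)$ for $0\leqslant i\leqslant k$. Hence $\pi_c=\nu_cP^k$ and
\begin{equation}\label{Delta}
\Delta(c)=|\nu_c(E)-1|+\sum_{i<k}\sum_{Q\in\mathcal Q}|\rho_i(Q)|
\quad\textrm{with}\quad\rho_i=\nu_cP^{i+1}-\nu_cP^i.
\end{equation}
Note also that $\eta^k\leqslant1/N$. We use three lemmas, all under Assumption \ref{ass_cells}. The first says that some weight passes the stationarity test, and the second that every weight which passes it is good.

\begin{lemma}\label{lem_repr}
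For every $w\in\mathbb L^2(\mu_0)$, there is $c^*\in\mathcal C$ such that $c^*_j(Q)=0$ whenever $\mu_j(Q)<\ell^4/N$,
\[
\pen(c^*)\leqslant\frac{\|w\|_{\mu_0}}{1-\sqrt{2\eta}}
\quad\textrm{and}\quad
\Delta(c^*)\leqslant3k\|\pi-w\mu_0\|+\frac{9\lambda}\ell\|w\|_{\mu_0}.
\]
\end{lemma}

\begin{lemma}\label{lem_obs}
For every $c\in\mathcal C$, $\|\pi_c-\pi\|\leqslant J(\Delta(c)+8\pen(c)/N)$.
\end{lemma}

\begin{lemma}\label{lem_conc}
If $\lambda\leqslant1$, there is an event $\Omega$ of probability at least $1-1/N$ on which, for all $j<k$, $Q\in\mathcal Q$ and $c\in\mathcal C$,
\begin{equation}\label{counts}
\Big(1-\frac1\ell\Big)\Big(\mu_j(Q)+\frac\ell N\Big)\leqslant\widehat\mu_j(Q)+\frac{\ell^3}N\leqslant\Big(1+\frac1\ell\Big)\mu_j(Q)+\frac{2\ell^3}N
\end{equation}
and $|\Delta_N(c)-\Delta(c)|\leqslant\lambda\pen_N(c)/\ell$.
\end{lemma}
\noindent
They are proved in Sections \ref{sec_repr}--\ref{sec_conc}. Since $\|\pi-w\mu_0\|+\|w\|_{\mu_0}\geqslant1$,
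\begin{equation}\label{Rlower}
\mathcal R(w)\geqslant\min\{1,\lambda\}\geqslant1/N.
\end{equation}
The error of $\widehat\pi(f)$ never exceeds $3$, so we may assume that $\lambda\leqslant1$.

Work on $\Omega$, fix $w$, and take $c^*$ from Lemma \ref{lem_repr}. By (\ref{counts}),
\[
\pen(\widehat c)\leqslant(1-1/\ell)^{-1/2}\pen_N(\widehat c)
\quad\textrm{and}\quad
\pen_N(c^*)\leqslant(1+3/\ell)^{1/2}\pen(c^*).
\]
The minimality of $\widehat c$ and Lemma \ref{lem_conc} give
\begin{align}
\Delta(\widehat c)+(1-1/\ell)\lambda\pen_N(\widehat c)
&\leqslant\Delta(c^*)+(1+1/\ell)\lambda\pen_N(c^*)\nonumber\\
&\leqslant3k\|\pi-w\mu_0\|+\big(1+\mathfrak c(\ell^{-1}+\sqrt\eta)\big)\lambda\|w\|_{\mu_0}.\label{basic}
\end{align}
This yields the second bound of Proposition \ref{prop_weights}. With Lemma \ref{lem_obs} and $1/N\leqslant\lambda$, it yields the first one too.

Now fix $f$ with $\|f\|_\infty\leqslant1$, and set
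\[
\Sigma^2=\sum_{j<k}\sum_{Q\in\mathcal Q}\frac{\big((\bS_N-\bS)(\one_Q(Y_j)f(Y_{2k}))\big)^2}{\mu_j(Q)+\ell/N}.
\]
By Jensen's inequality, $\E(\overline F(X)^2)\leqslant\bS(F^2)$ for every $F$, so $\E(\Sigma^2)\leqslant kM/N\leqslant\lambda^2$. On $\Omega$, the Cauchy--Schwarz inequality, (\ref{counts}) and (\ref{basic}) show that
\[
|\bS_N(\omega_{\widehat c}f(Y_{2k}))-\pi_{\widehat c}(f)|\leqslant2\pen_N(\widehat c)\Sigma\leqslant\mathfrak c\mathcal R(w)\Sigma/\lambda.
\]
Therefore $\E(|\widehat\pi(f)-\pi(f)|)\leqslant\mathfrak cJ\mathcal R(w)+\mathfrak c\mathcal R(w)+3/N$, and (\ref{Rlower}) concludes.

\subsubsection{Proof of Lemma \ref{lem_repr}}\label{sec_repr}
For $r\in\mathbb L^1(\mu_j)$, let $\Pi_jr$ be equal on each cell to the $\mu_j$-average of $r$ over that cell, and to $0$ on $O$ and on $\mu_j$-null cells. Define $U_jr$ by
\[
(U_jr)\mu_{j+1}=\big((\one_{O^c}r-\Pi_jr)\mu_j\big)P.
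\]
Equivalently, $U_jr(Y_{j+1})$ is the conditional expectation under $\bS$ of $(\one_{O^c}r-\Pi_jr)(Y_j)$ given $Y_{j+1}$. So $U_j$ has norm at most $2$ from $\mathbb L^\infty(\mu_j)$ to $\mathbb L^\infty(\mu_{j+1})$. If $|\varphi|\leqslant1$, Assumption \ref{ass_cells}.(1) gives
\[
|\mu_{j+1}(\varphi\,U_jr)|=\Big|\int_{O^c}r\,(P\varphi-\Pi_jP\varphi)d\mu_j\Big|\leqslant\eta\mu_j(|r|).
\]
So $U_j$ has norm at most $\eta$ between the $\mathbb L^1$ spaces. By the Riesz--Thorin theorem, its norm between the $\mathbb L^2$ spaces is at most $\sqrt{2\eta}\leqslant1/2$.

Let $r_0=w$, $r_{j+1}=U_jr_j$ and $c_j=\Pi_jr_j$. Then $\mu_k(|r_k|)\leqslant\eta^k\|w\|_{\mu_0}$ and
\[
\pen(c)\leqslant\sum_{j<k}\|r_j\|_{\mu_j}\leqslant\frac{\|w\|_{\mu_0}}{1-\sqrt{2\eta}}\leqslant2\|w\|_{\mu_0}.
\]
Iterating the identity $(r_j\mu_j)P=(c_j\mu_j)P+r_{j+1}\mu_{j+1}+(\one_Or_j\mu_j)P$, we get
\[
(w\mu_0)P^k=\nu_c+r_k\mu_k+\sum_{j<k}(\one_Or_j\mu_j)P^{k-j}.
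\]
By Assumption \ref{ass_cells}.(2), $\mu_j(\one_O|r_j|)\leqslant\|r_j\|_{\mu_j}/N$. Since $\pi P^k=\pi$, it follows that
\[
\|\nu_c-\pi\|\leqslant\|\pi-w\mu_0\|+3\|w\|_{\mu_0}/N.
\]
Obtain $c^*$ from $c$ by setting $c_j(Q)$ to zero when $\mu_j(Q)<\ell^4/N$. This does not increase $\pen$, and $\|\nu_{c^*}-\nu_c\|\leqslant\pen(c)\ell^2\sqrt{M/N}$ by the Cauchy--Schwarz inequality. Hence
\[
\|\nu_{c^*}-\pi\|\leqslant\|\pi-w\mu_0\|+3\ell^2\sqrt{M/N}\,\|w\|_{\mu_0}.
\]
Finally, (\ref{Delta}) and the invariance of $\pi$ give $\Delta(c^*)\leqslant(2k+1)\|\nu_{c^*}-\pi\|$.

\subsubsection{Proof of Lemma \ref{lem_obs}}
If $|\varphi|\leqslant1$, then on each cell $P\varphi$ is within $\eta$ of a constant of modulus at most $1$. Thus, for $i<k$,
\[
\|\rho_{i+1}\|=\|\rho_iP\|\leqslant\sum_{Q\in\mathcal Q}|\rho_i(Q)|+\eta\|\rho_i\|+|\rho_i|(O).
\]
Moreover, $\|\rho_0\|\leqslant2\pen(c)$ and
\[
|\rho_i|(O)\leqslant\bS\big(|\omega_c|(\one_O(Y_{k+i})+\one_O(Y_{k+i+1}))\big)\leqslant2\pen(c)/N.
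\]
After $k$ iterations,
\[
\|\pi_cP-\pi_c\|=\|\rho_k\|\leqslant\sum_{i<k}\sum_{Q\in\mathcal Q}|\rho_i(Q)|+5\pen(c)/N.
\]
Telescoping gives $\|\pi_c-\pi_cP^J\|\leqslant J\|\rho_k\|$. By Assumption \ref{ass_cells}.(2)--(3),
\[
\|\pi_cP^J-\nu_c(E)\pi\|\leqslant\|\pi_c\|/N+2|\pi_c|(O)\leqslant3\pen(c)/N.
\]
Adding $\|\nu_c(E)\pi-\pi\|=|\nu_c(E)-1|$ and using (\ref{Delta}) proves the lemma.

\subsubsection{Proof of Lemma \ref{lem_conc}}\label{sec_conc}
Let $|F|\leqslant1$ and $q=\mu_j(Q)+\ell/N$. The variable $\overline{\one_Q(Y_j)F}(X)$ is bounded by $1$, and its second moment is at most $\mu_j(Q)$. By Bernstein's inequality, with probability at least $1-2N^{-4}$,
\begin{equation}\label{bernstein}
|(\bS_N-\bS)(\one_Q(Y_j)F)|\leqslant\sqrt{\frac{8\ell\mu_j(Q)}N}+\frac{8\ell}{3N}\leqslant4\sqrt{\frac{q\ell}N}.
\end{equation}
Let $\Omega$ be the event that (\ref{bernstein}) holds for all $j<k$, all cells $Q$, and the $kM+1$ functions $F$ which multiply $\omega_c$ in $\Delta_N(c)$, including $F=1$. Since $\lambda\leqslant1$ implies $kM\leqslant\sqrt N$, we have $\mathbb P(\Omega^c)\leqslant4N^{-3}\leqslant1/N$.

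For $F=1$, the right-hand side of (\ref{bernstein}) is at most $q/\ell+4\ell^2/N\leqslant\mu_j(Q)/\ell+5\ell^2/N$. This gives (\ref{counts}), because $\ell\geqslant6$. Then, by (\ref{bernstein}), (\ref{counts}) and the Cauchy--Schwarz inequality,
\[
|\Delta_N(c)-\Delta(c)|\leqslant(kM+1)\cdot4\sqrt{\frac{6M\ell}{5N}}\pen_N(c)\leqslant\frac{9\lambda}{\ell^{5/2}}\pen_N(c)\leqslant\frac\lambda\ell\pen_N(c).
\]

\subsection{Proof of Theorem \ref{thm_short}}\label{sec_short}
Let $a\in\mathcal A(\m,A,K)$ and $\varrho(x)=(|x|-(A+K)/\m)_+$. The next two lemmas, proved in Sections \ref{sec_semigroup} and \ref{sec_cover}, contain the properties of the diffusion that we need.

\begin{lemma}\label{lem_semigroup}
There is a unique invariant probability measure $\pi$. The measures $\pi$ and $P_t(x,\cdot)$, $t>0$, are equivalent to Lebesgue's measure. Furthermore:
\begin{enumerate}
\item $\nu(e^{(1-\varepsilon)\m\varrho^2})\leqslant\varepsilon^{-d/2}$ for $\varepsilon\in(0,1)$, and $\nu=\pi$ or $\nu=p_t$, $t\geqslant0$.
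\item For some $\alpha=\alpha(\m,K)>0$, $\|P_t(x,\cdot)-\pi\|\lesssim(1+|x|)e^{-\alpha t}$. Also,
\[
t\|P_t(x,\cdot)-P_t(y,\cdot)\|\leqslant\int_0^\infty\|P_s(x,\cdot)-P_s(y,\cdot)\|ds\lesssim|x-y|.
\]
\item If $v$ is Lipschitz, then $\Lip(P_tv)\lesssim\Lip(v)$ and $P_t(v^2)-(P_tv)^2\lesssim t\Lip(v)^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_cover}
Let $s>0$, $y\geqslant0$, and let $B$ be a Borel set with $p_s(B)\leqslant e^{-y}$. Then
\[
\pi(B)\leqslant e(2+y)^{d/2}\exp(-\theta_sy+\kappa_s\sqrt y).
\]
\end{lemma}
\noindent
{\bf Three consequences, valid for every $T$.} First, by Lemma \ref{lem_semigroup}.(1)--(2), Assumption \ref{ass_cells} holds for $N$ large, with
\begin{equation}\label{params}
\eta\lesssim\ell^{-2},\quad J=\lceil\ell^5\rceil,\quad M\lesssim\ell^{6d}\quad\textrm{and}\quad\lambda\lesssim\ell^{9d+4}N^{-1/2}.
\end{equation}

Second, for $j\leqslant2k$ and $N$ large, $\mu_j\geqslant T^{-1}\int_{T_0-\delta}^{T_0}p_sds$. So for each Borel set $B$ there is $s\in[T_0-\delta,T_0]$ with $p_s(B)\leqslant\ell^3\mu_j(B)$. For such $s$, $|\theta_s-\theta|+|\kappa_s-\kappa|\lesssim\ell^{-2}$. Lemma \ref{lem_cover}, applied with $(y-3\log\ell)_+$, shows that for $y\in[0,2\ell]$,
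\begin{equation}\label{cover}
\mu_j(B)\leqslant e^{-y}\quad\Longrightarrow\quad\pi(B)\lesssim\ell^{d/2+3}\exp(-\theta y+\kappa\sqrt y).
\end{equation}

Third, let $\mu$ be a probability measure equivalent to Lebesgue's measure. As $\mu$ has no atom, there are Borel sets $\R^d=B_0\supset B_1\supset\cdots$ such that $\mu(B_i)=e^{-i}$ and every value of $\pi/\mu$ on $B_i$ is at least every value outside $B_i$. Then $\pi/\mu\leqslant e^i\pi(B_i)$ on $B_{i-1}\setminus B_i$, whence
\begin{equation}\label{levels}
\int_{B_L^c}\frac{\pi^2}\mu dx\leqslant e\sum_{i=1}^Le^i\pi(B_i)^2,\quad L\in\mathbb N^*.
\end{equation}

\medskip\noindent
{\bf Upper bound.} Take $\mu=\mu_0$, $L=k$ and $w=\one_{B_k^c}\pi/\mu_0$. Write $r_N=N^{-\theta}e^{\kappa\sqrt\ell}$. Since $\theta\leqslant1/2$, the sequence $\exp((1-2\theta)i+2\kappa\sqrt i)$ is increasing. So (\ref{cover}) and (\ref{levels}) give
\[
\|\pi-w\mu_0\|=\pi(B_k)\lesssim\ell^{d/2+3}r_N
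\quad\textrm{and}\quad
\|w\|_{\mu_0}\lesssim\sqrt{\ell N}\,\ell^{d/2+3}r_N.
\]
By Theorem \ref{thm_universal} and (\ref{params}), the risk is $\lesssim\ell^{(19d+25)/2}r_N\leqslant\ell^{10d+12}r_N$.

\medskip\noindent
{\bf Lower bound.} Let $\mathbf e_1$ be the first basis vector, $f_0=\one_{\{x_1\leqslant0\}}$, and
\[
S=\sqrt{\frac{\theta(\ell+2\log\ell)}\m},\quad
L=\frac A\m(1-e^{-\m T})+S,\quad
\chi(y)=\frac{y_+^2}{1+y_+}.
\]
The function $\chi$ is $C^1$ with $0\leqslant\chi'\leqslant1$. Hence the drifts
\[
a_0(x)=A\mathbf e_1-\m x\quad\textrm{and}\quad a_1(x)=a_0(x)-\chi(x_1-L)\mathbf e_1
\]
belong to $\mathcal A(\m,A,0)$. Driven by the same noise, the two solutions coincide until their first coordinate reaches $L$. Under $a_0$, this coordinate is
\[
\frac A\m(1-e^{-\m t})+Z_t\quad\textrm{with}\quad Z_t=e^{-\m t}B_{(e^{2\m t}-1)/(2\m)},
\]
where $B$ is a real Brownian motion. Split $[0,T]$ into $k$ intervals of length $T/k$. On the interval ending at $t$, the maximal inequality for $B$ bounds the probability that $Z$ reaches $S$ by
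\[
\exp\big(-\m S^2e^{-2\m T/k}/\theta_t\big)\leqslant\exp\big(-(\ell+2\log\ell)(1-2\m T/k)\big)\lesssim\frac1{N\ell^2}.
\]
Summing over the intervals and the copies, the total variation distance between the laws of the sample under $a_0$ and $a_1$ is $\lesssim1/\ell$.

On the other hand, $\pi_{a_0}$ is Gaussian with mean $A\mathbf e_1/\m$ and covariance $I_d/(2\m)$, and
\[
\pi_{a_1}=\frac{e^{-H}\pi_{a_0}}{1-D}
\quad\textrm{with}\quad
H(x)=2\int_0^{x_1-L}\chi(y)dy
\quad\textrm{and}\quad
D=\pi_{a_0}(1-e^{-H}).
\]
Since $H=0$ on $\{x_1\leqslant0\}$, we get $\pi_{a_1}(f_0)-\pi_{a_0}(f_0)\geqslant D\pi_{a_0}(f_0)\gtrsim D$. On the slab $\{1/S\leqslant x_1-L\leqslant2/S\}$, $1-e^{-H}\gtrsim S^{-3}$. Therefore
\begin{align*}
D&\gtrsim S^{-4}\exp\Big(-\m\Big(S-\frac A\m e^{-\m T}+\frac2S\Big)^2\Big)\\
&\gtrsim S^{-4}\exp(-\m S^2+2Ae^{-\m T}S)\gtrsim\ell^{-3}N^{-\theta}e^{\underline\kappa\sqrt\ell}.
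\end{align*}
Le Cam's two-point bound gives $\mathfrak R_N\gtrsim D$.

\subsubsection{Proof of Lemma \ref{lem_semigroup}}\label{sec_semigroup}
The drift is locally bounded and there is no explosion. So, by Girsanov's theorem, the law on $[0,t]$ of the solution started at $x$ is equivalent to Wiener's measure started at $x$. This gives the claim on $P_t(x,\cdot)$, and then on any invariant probability measure.

\medskip\noindent
{\bf Moments.} Assumption \ref{ass_a} gives $\langle a(x),x\rangle\leqslant-\m|x|\varrho(x)$ on $\{\varrho>0\}$. With $\mathcal L=\frac12\sum_i\partial_i^2+\langle a,\nabla\rangle$, and since $\varrho(x)\leqslant|x|$, for $j\geqslant1$,
\[
\mathcal L(\varrho^{2j})\leqslant-2j\m\varrho^{2j}+j(2j+d-2)\varrho^{2j-2}\quad\textrm{a.e.}
\]
It\^o's formula holds along $X$ for functions in $W^{2,q}_{\rm loc}$, $q>d$ (Krylov \cite{Krylov}, Section 2.10). Applying it to $e^{2j\m t}\varrho(X_t)^{2j}$ and localizing, we find
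\[
\sup_tp_t(\varrho^{2j})\leqslant\frac{d/2+j-1}\m\sup_tp_t(\varrho^{2j-2}).
\]
Expanding the exponential and summing the binomial series proves (1) for $p_t$.

\medskip\noindent
{\bf Reduction to smooth drifts.} The mollifications of $a$ satisfy the two-point inequality of Assumption \ref{ass_a} with the same $(\m,K)$. They converge to $a$ almost everywhere and locally boundedly. Their Girsanov densities thus converge in probability under Wiener's measure, hence in $\mathbb L^1$ by Scheff\'e's lemma. So their kernels converge to $P_t(x,\cdot)$ in total variation. The bounds (\ref{twopoint}) and (\ref{harnack}) below only involve $(\m,K)$, and it is enough to prove them for smooth $a$.

\medskip\noindent
{\bf Coupling.} We use the reflection coupling of Lindvall and Rogers \cite{LR}, as in Eberle \cite{Eberle}. The distance $r_t$ between the solutions started at $x$ and $y$ satisfies $dr_t\leqslant(K-\m r_t)dt+2dB_t$ until the coupling time $\zeta$, and vanishes afterwards. Define $\Phi$ by $\Phi(0)=0$ and
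\[
\Phi'(r)=\frac12\int_0^\infty\exp\Big(\frac{(K-\m r)s}2-\frac{\m s^2}4\Big)ds.
\]
Then $0<\Phi'\leqslant\Phi'(0)$ and $2\Phi''+(K-\m r)\Phi'=-1$, so $\E(\zeta)\leqslant\Phi(r_0)\lesssim r_0$. The increasing function $\Gamma(r)=r+(K+1)\Phi(r)$ satisfies $r\leqslant\Gamma(r)\lesssim r$ and, for some $\alpha>0$,
\[
2\Gamma''+(K-\m r)\Gamma'=-1-\m r\leqslant-\alpha(1+\Gamma).
\]
So $\Gamma(r_{t\wedge\zeta})$ and $e^{\alpha(t\wedge\zeta)}(1+\Gamma(r_{t\wedge\zeta}))$ are supermartingales. Hence $\E(r_t)\lesssim r_0$ and $\mathbb P(\zeta>t)\lesssim(1+r_0)e^{-\alpha t}$. For bounded Lipschitz $v$, we have shown that
\begin{equation}\label{twopoint}
\begin{gathered}
\int_0^\infty\|P_s(x,\cdot)-P_s(y,\cdot)\|ds\lesssim|x-y|,\qquad\Lip(P_tv)\lesssim\Lip(v),\\
\|P_t(x,\cdot)-P_t(y,\cdot)\|\lesssim(1+|x-y|)e^{-\alpha t}.
\end{gathered}
\end{equation}
Unbounded $v$ follow by truncation.

By the last bound and the moment estimate, $(p_t)$ is Cauchy in total variation as $t\to\infty$. Its limit $\pi$ is invariant, attracts every $P_t(x,\cdot)$ at the stated rate, and inherits (1). Since $\|P_t(x,\cdot)-P_t(y,\cdot)\|$ is nonincreasing in $t$, (2) follows. Finally, if $X$ and $X'$ are independent solutions started at $x$, It\^o's formula gives
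\[
\E(|X_t-X_t'|^2)\leqslant(2d+K^2/(2\m))t,
\]
which implies the variance bound in (3).

\subsubsection{Proof of Lemma \ref{lem_cover}}\label{sec_cover}
Let $\gamma^2=2\m/(e^{2\m s}-1)$, so that $1+\gamma^2/(2\m)=1/\theta_s$. Fix $x\in\R^d$, and suppose first that $a$ is smooth. Following \cite{ATW}, put $\xi_t=K+\gamma^2|x|e^{\m t}$ and solve pathwise
\[
\dot Z_t=a(X_t+Z_t)-a(X_t)-\xi_t\frac{Z_t}{|Z_t|},\quad Z_0=x,
\]
with $Z$ absorbed at $0$. Before absorption, $\frac d{dt}(e^{\m t}|Z_t|)\leqslant-\gamma^2|x|e^{2\m t}$. Thus $Z_s=0$.

The process $X+Z$ solves the equation started at $x$, with an additional drift of norm at most $\xi_t$. Moreover, $\|\xi\|_{\mathbb L^2([0,s])}\leqslant K\sqrt s+\gamma|x|$. Let $\upsilon\geqslant K\sqrt s+\gamma|x|$. By Girsanov's theorem, $P_s(x,B)=\E(\mathcal E\one_B(X_s))$ for a density $\mathcal E$ with $\E(\mathcal E^q)\leqslant e^{q(q-1)\upsilon^2/2}$, $q>1$. By H\"older's inequality,
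\begin{equation}\label{harnack}
P_s(x,B)\leqslant e^{(q-1)\upsilon^2/2}p_s(B)^{1-1/q}.
\end{equation}
As explained in Section \ref{sec_semigroup}, (\ref{harnack}) extends to every $a\in\mathcal A(\m,A,K)$.

Let $z=\sqrt{2y}$, $b=K\sqrt s+\gamma(A+K)/\m$ and $\upsilon=b+\gamma\varrho(x)$. Choosing $q=z/\upsilon$ when $z>\upsilon$, we obtain $P_s(x,B)\leqslant\exp(-(z-\upsilon)_+^2/2)$ in all cases. By the Cauchy--Schwarz inequality,
\[
(z-b)_+^2\leqslant\big((z-\upsilon)_++\gamma\varrho(x)\big)^2\leqslant\theta_s^{-1}\big((z-\upsilon)_+^2+2\m\varrho(x)^2\big).
\]
Hence, for $\varepsilon=1/(2+y)$,
\[
P_s(x,B)\leqslant P_s(x,B)^{1-\varepsilon}\leqslant e^{(1-\varepsilon)\m\varrho(x)^2}\exp\big(1-\theta_s(z-b)_+^2/2\big).
\]
Integrate with respect to $\pi=\pi P_s$ and use Lemma \ref{lem_semigroup}.(1). The result follows from $(z-b)_+^2\geqslant z^2-2bz$ and $\sqrt2\,\theta_sb=\kappa_s$.

\subsection{Proof of Theorem \ref{thm_long}}
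Here $\ell=\log n$, and (\ref{params}) and (\ref{cover}) hold with $n$ in place of $N$.

\medskip\noindent
{\bf The Poisson equation.} By Lemma \ref{lem_semigroup}.(2), $u$ is well defined and $\Lip(u)\lesssim1$. Since $P_tu-u=-\int_0^t(P_sf-\pi(f))ds$, the process
\[
\mathcal M_t=u(X_t)-u(X_0)+\int_0^t(f(X_s)-\pi(f))ds
\]
is a martingale for every starting point. On a ball, the equation $\mathcal L\widetilde u=\pi(f)-f$ with boundary values $u$ has a solution in $W^{2,q}_{\rm loc}$, $q>d$, continuous up to the boundary (Gilbarg and Trudinger \cite{GT}, Corollary 9.18). It\^o's formula and optional stopping show that $\widetilde u=u$. Thus $u\in W^{2,q}_{\rm loc}(\R^d)$,
\begin{equation}\label{poisson}
\mathcal Lu=\pi(f)-f\quad\textrm{a.e.},\quad\textrm{and}\quad d\mathcal M_t=\langle\nabla u(X_t),dW_t\rangle.
\end{equation}

\medskip\noindent
{\bf The weight.} Fix $T_1=(T_\star+T)/2$. For $s\in[T_1,T]$, $\theta_s\geqslant\theta_{T_1}>1/2$. So Lemma \ref{lem_cover} and (\ref{levels}), with $\mu=p_s$ and $L\to\infty$, give $\int\pi^2/p_s\,dx\lesssim1$. Let $g_t=\int_0^tp_sds$. By Jensen's inequality,
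\[
\int\frac{\pi^2}{g_t}dx\lesssim\frac1{t-T_1},\quad t\in(T_1,T].
\]
In particular $V<\infty$. Put $\mu=g/T$ and $w=\pi/\mu$. Since $\mu_0=g_{T_0}/T_0$, the norm $\|\pi/\mu_0\|_{\mu_0}$ is $\lesssim1$, and it tends to $\|w\|_\mu$ by dominated convergence. Apply Proposition \ref{prop_weights} to $\pi/\mu_0$, and write $\omega=\omega_{\widehat c}$. With probability at least $1-1/n$,
\begin{equation}\label{weight}
\|\pi_{\widehat c}-\pi\|\lesssim\ell^{9d+9}n^{-1/2}
\quad\textrm{and}\quad
\bS(\omega^2)^{1/2}\leqslant(1+O(\ell^{-1}))\|\pi/\mu_0\|_{\mu_0}.
\end{equation}
Also, $\mu_{2k}\leqslant(T/T_0)\mu$, so $\|\mu_{2k}-\mu\|\to0$. For fixed $a$ and every bounded Borel function $\varphi$, (\ref{weight}) then implies
\begin{equation}\label{weightconv}
\bS\big((\omega-\varphi(Y_{2k}))^2\big)=\bS(\omega^2)-2\pi_{\widehat c}(\varphi)+\mu_{2k}(\varphi^2)\leqslant\|w-\varphi\|_\mu^2+o(1).
\end{equation}

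\medskip\noindent
{\bf The control variate.} Let
\[
v=\widehat u-u\quad\textrm{and}\quad\mathfrak e=\pi(f)-\widehat\beta+(Pv-v)/\delta.
\]
Then $\pi(\mathfrak e)=\pi(f)-\widehat\beta$, and
\begin{equation}\label{decomp}
R(\widehat u)-\widehat\beta=\mathfrak e(Y_{2k})+(\zeta_1+\zeta_2)/\delta,
\end{equation}
where $\zeta_1$ is the increment of $\mathcal M$ over the last step of the window and $\zeta_2=v(Y_{2k+1})-Pv(Y_{2k})$. Both are centered given the past of that step. The following lemma is proved in Section \ref{sec_pilot}.

\begin{lemma}\label{lem_pilot}
For $n$ large, with probability at least $1-2/n$,
\[
\Lip(v)\lesssim1,\quad\sup_G|\mathfrak e|\leqslant3\tau\quad\textrm{and}\quad\mu_{2k}(G^c)\leqslant n^{-1+o(1)},
\]
where $o(1)$ is deterministic and uniform in $a$ and $f$.
\end{lemma}
\noindent
We condition on a pilot sample for which (\ref{weight}) and these three bounds hold. The excluded event has probability at most $3/n=o(N^{-1/2})$, and all the estimates below are uniform over the remaining pilot samples.

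By (\ref{cover}), $\pi(G^c)\leqslant n^{-\theta+o(1)}$. By Lemma \ref{lem_semigroup}.(3), $\Lip(\mathfrak e)\lesssim\ell^3$. As $G$ is a nonempty subset of $\{|x|\leqslant2\ell\}$, we get $|\mathfrak e(x)|\lesssim\ell^3(\ell+|x|)$ on $\R^d$. Using Lemma \ref{lem_semigroup}.(1) on $\{|x|>\ell\}$, it follows that
\begin{equation}\label{offG}
\pi\big((|\mathfrak e|+\mathfrak e^2)\one_{G^c}\big)\leqslant n^{-\theta+o(1)},\quad\textrm{and so}\quad\|\mathfrak e\|_\pi\to0.
\end{equation}

\medskip\noindent
{\bf Bias.} By (\ref{decomp}), $\E(\Psi(X))=\pi_{\widehat c}(\mathfrak e\one_G)$. Therefore
\begin{equation}\label{bias}
\widehat\beta+\E(\Psi(X))-\pi(f)=(\pi_{\widehat c}-\pi)(\mathfrak e\one_G)-\pi(\mathfrak e\one_{G^c})=o(N^{-1/2}),
\end{equation}
uniformly in $a$ and $f$. Indeed, the first term is $O(\tau\ell^{9d+9}n^{-1/2})$, and $\tau$ decays faster than every power of $\ell$. The second term is handled by (\ref{offG}), since $\theta>1/2$.

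\medskip\noindent
{\bf Variance, and proof of (1).} For $i=1,2$, write the conditional variance of $\zeta_i$ as $\delta\gamma_i(Y_{2k})$. By (\ref{poisson}) and Lemma \ref{lem_semigroup}.(3), $\gamma_i\lesssim1$. Let $\varpi$ be a bounded function of the restriction of the window to $[0,2k\delta]$. The variables $(\varpi\zeta_i)(X_{t+\cdot})$ and $(\varpi\zeta_i)(X_{t'+\cdot})$ are orthogonal when $|t-t'|\geqslant\delta$. Hence
\begin{equation}\label{orth}
\E\Big(\big(\delta^{-1}\overline{\varpi\zeta_i}(X)\big)^2\Big)\leqslant\frac2{T_0}\bS(\varpi^2\gamma_i(Y_{2k})).
\end{equation}
The contribution of $\mathfrak e$ to $\Psi$ has $\mathbb L^2$-norm at most $3\tau\bS(\omega^2)^{1/2}\lesssim\tau$. Taking $\varpi=\omega\one_G(Y_{2k})$ in (\ref{orth}), we get $\E(\Psi(X)^2)\lesssim1$. With (\ref{bias}), this proves the upper bound in (1).

For the lower bound, compare the drifts $-\m x$ and $N^{-1/2}\mathbf e_1-\m x$. The Kullback--Leibler divergence between the two laws of the sample is $T/2$, while the values of $\pi(f_0)$ differ by an amount $\gtrsim N^{-1/2}$. The two-point bound gives $\mathfrak R_N\gtrsim N^{-1/2}$.

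\medskip\noindent
{\bf Proof of (2).} Fix $a$ and $f$. We claim that
\begin{equation}\label{L2}
\E\big((\Psi(X)-\psi(X))^2\big)\longrightarrow0.
\end{equation}
Let $\varphi$ be bounded and continuous. In the terms of $\Psi$ containing $\zeta_1$ and $\zeta_2$, replace $\omega\one_G(Y_{2k})$ by $\varphi(Y_{2k})$. By (\ref{weightconv}), (\ref{orth}) and $\mu_{2k}(G^c)\to0$, the $\mathbb L^2$-cost of this replacement is $\lesssim\|w-\varphi\|_\mu+o(1)$.

For the term containing $\zeta_2$, the invariance of $\pi$ and (\ref{offG}) give
\[
\pi(\gamma_2)=\frac{\pi(v^2)-\pi((Pv)^2)}\delta\leqslant2\|v-\pi(v)\|_\pi\|\mathfrak e-\pi(\mathfrak e)\|_\pi\longrightarrow0.
\]
Since $\gamma_2\lesssim1$ and $\mu_{2k}\leqslant2\mu\ll\pi$, also $\mu_{2k}(\gamma_2)\to0$. By (\ref{orth}), this term tends to $0$ in $\mathbb L^2$.

By the stochastic Fubini theorem, the term containing $\zeta_1$ equals
\[
\frac1{T_0}\int_0^T\Big(\frac1\delta\int_{[s-\delta,s]\cap[2k\delta,T-\delta]}\varphi(X_r)dr\Big)d\mathcal M_s.
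\]
By bounded convergence, it tends in $\mathbb L^2$ to $T^{-1}\int_0^T\varphi(X_s)d\mathcal M_s$. The $\mathbb L^2$-distance from this limit to $\psi(X)=T^{-1}\int_0^Tw(X_s)d\mathcal M_s$ is $\lesssim\|w-\varphi\|_\mu$. Bounded continuous functions are dense in $\mathbb L^2(\mu)$, so (\ref{L2}) holds.

By (\ref{bias}), (\ref{L2}) and Chebyshev's inequality, the argument of $\mathcal T$ in $\widetilde\pi(f)$ equals
\[
\pi(f)+\frac1{N-n}\sum_{i>n}\psi(X^i)+o_{\mathbb P}(N^{-1/2}).
\]
So $\mathcal T$ is inactive with probability tending to one. The variable $\psi(X)$ is centered with variance $V$, and $n/N\to0$. This gives the expansion and the central limit theorem. By (\ref{L2}), $\E(|\Psi(X)^2-\psi(X)^2|)\to0$, and the law of large numbers gives $\widehat V\to V$.

\medskip\noindent
{\bf Proof of (3).} For a bounded Borel vector field $b$, the drifts $a+\varepsilon b$ belong to the model. By Girsanov's formula, this submodel is differentiable in quadratic mean at $\varepsilon=0$, with score $s_b=\int_0^T\langle b(X_t),dW_t\rangle$. Apply It\^o's formula to $u$ along the stationary solution with drift $a+\varepsilon b$. By (\ref{poisson}),
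\[
\pi_{a+\varepsilon b}(f)-\pi_a(f)=\varepsilon\,\pi_{a+\varepsilon b}(\langle b,\nabla u\rangle).
\]
Taking the supremum over $f$ shows that $\|\pi_{a+\varepsilon b}-\pi_a\|=O(\varepsilon)$. Hence
\[
\frac d{d\varepsilon}\pi_{a+\varepsilon b}(f)\Big|_{\varepsilon=0}=\pi_a(\langle b,\nabla u\rangle)=\E(\psi(X)s_b).
\]
Since $V<\infty$, $\psi$ is an $\mathbb L^2$-limit of scores $s_b$. It is therefore the efficient influence function. An estimator which is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart \cite{vdV}, Lemma 25.23), so (3) follows from (2).

\subsubsection{Proof of Lemma \ref{lem_pilot}}\label{sec_pilot}
The family $\mathcal Q'$ has $M'\lesssim(\ell/h)^d=n^{o(1)}$ elements. Apply (\ref{bernstein}) to the pilot sample, with $j=2k$, every $Q\in\mathcal Q'$, and $F$ ranging over $1$, $R(0)$ and $\one_{Q'}(Y_{2k+1})$, $Q'\in\mathcal Q'$. All these bounds hold with probability at least $1-1/n$.

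Next, let $\Lambda=|Y_{2k+1}|\one_{|Y_{2k+1}|>\ell}$. By Lemma \ref{lem_semigroup}.(1), $\bS(\Lambda)\leqslant n^{-3}$ for $n$ large. So $\bS_n(\Lambda)\leqslant n^{-2}$ with probability at least $1-1/n$. We work on the intersection of the two events.

As in Section \ref{sec_conc}, the case $F=1$ gives (\ref{counts}) for these cubes. A cube which is not retained thus has $\mu_{2k}(Q)\leqslant2e^{\ell^{3/4}}/n$. Summing over such cubes and adding the mass of $\{|x|>\ell\}$ proves the bound on $\mu_{2k}(G^c)$.

Let $Q$ be retained, and write $\widehat p=\widehat\mu_{2k}(Q)$. By (\ref{counts}), $\mu_{2k}(Q)+\ell/n\leqslant2\widehat p$. So, for each $F$ as above and $n$ large,
\begin{equation}\label{relative}
|(\bS_n-\bS)(\one_Q(Y_{2k})F)|\leqslant6\sqrt\ell\,e^{-\ell^{3/4}/2}\,\widehat p\leqslant\frac{h\widehat p}{\ell M'}.
\end{equation}
Let $x_{Q'}$ be the center of $Q'$. If $\Lip(\phi)\leqslant1$, then on $\{Y_{2k}\in Q\}$,
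\[
\Big|\phi(Y_{2k+1})-\phi(Y_{2k})-\sum_{Q'\in\mathcal Q'}(\phi(x_{Q'})-\phi(x_Q))\one_{Q'}(Y_{2k+1})\Big|\leqslant\sqrt d\,h+3\Lambda,
\]
and the coefficients in the sum are bounded by $4\ell$. With (\ref{relative}), this gives, for all Lipschitz $\phi$ and all $|\beta|\leqslant1$,
\begin{equation}\label{uniform}
\big|(\bS_n-\bS)\big(\one_Q(Y_{2k})(R(\phi)-\beta)\big)\big|\lesssim(1+\Lip(\phi))\,\ell^3h\,\widehat p.
\end{equation}
Note that $\ell^3h=o(\tau)$. Since $R(u)-\pi(f)=\zeta_1/\delta$ is conditionally centered, (\ref{uniform}) shows that $(u-u(0),\pi(f))$ satisfies (\ref{constraint}). Hence $\Lip(\widehat u)\leqslant\Lip(u)$ and $\Lip(v)\lesssim1$.

Finally, apply (\ref{uniform}) to $(\widehat u,\widehat\beta)$. By (\ref{constraint}), (\ref{decomp}), and (\ref{relative}) with $F=1$,
\[
\Big|\int_Q\mathfrak e\,d\mu_{2k}\Big|\leqslant(\tau+O(\ell^3h))\widehat p\leqslant2\tau\mu_{2k}(Q).
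\]
By Lemma \ref{lem_semigroup}.(3), the oscillation of $\mathfrak e$ on $Q$ is $O(\ell^3h)=o(\tau)$. Since $\mu_{2k}(Q)>0$, we conclude that $|\mathfrak e|\leqslant3\tau$ on $Q$.

\end{document}
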